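\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OF}{O_{\mathcal{F}}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\narrow}{\textup{\textsc{BQNarrow}}}
\newcommand{\true}{\textup{\textsc{true}}}
\newcommand{\rl}[1]{\textsf{\textup{#1}}}
\newtheorem{notation}{Notation}

\begin{document}

\title{Short Proofs for Graded Quantitative Narrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The calculus \narrow\ of Ayala-Rinc\'on, de Lima, Ehling, and Kutsia solves equations modulo rewrite systems whose rules carry degrees from a Lawverean quantale. We give a short, self-contained proof of its soundness: under the final substitution, a successful derivation becomes a rewrite proof of exactly the same degree. We also give short proofs of their completeness results. These are the lifting of rewriting to narrowing for right-linear systems and linear terms, and the weak completeness of \narrow\ for linear problems and confluent right-ground systems over a totally ordered quantale. A separate argument replaces ``right-ground'' in the last result by ``balanced and right-linear'', as they conjectured.
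\end{abstract}

\section{Introduction}

In quantitative equational reasoning, an equation carries a degree that says how closely its two sides agree. The degree may be a distance \cite{MPP} or, more generally, an element of a quantale. In the graded systems of Gavazzo and Di Florio \cite{GF}, function symbols may also amplify or dampen the degrees of their arguments. Unification in quantale-valued theories was studied by Ehling and Kutsia \cite{EK}.

For ordinary equational theories, the classical route from rewriting to unification is narrowing \cite{Fay,Hullot}. Its basic variant \cite{Hullot} never reduces inside a term introduced by instantiation, and can be presented as a calculus that keeps the goal apart from the unification constraints \cite{NRS,BS}. Ayala-Rinc\'on, de Lima, Ehling, and Kutsia \cite{ALEK} carried this over to graded systems. Their main theorem states that the resulting calculus \narrow\ is sound. They also proved weak completeness under linearity restrictions, where ``weak'' means that some unifier of at least the required degree is found. We know of no other proofs of these results.

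\paragraph{Contributions.}
We reprove the following results of \cite{ALEK} at full strength, using only the definitions and the existence of most general syntactic unifiers.
\begin{itemize}
\item \emph{Soundness} \cite[Thm.~1]{ALEK}, for all systems and all starting constraints and substitutions, is our Theorem~\ref{thm:sound}. The original proof makes two inductions over derivations, each with a case for every non-failing rule, and relies on conventions that keep substitutions idempotent. Ours rests on one observation about the final substitution. It needs no such conventions, and it shows more: the instantiated terms are joinable with exactly the computed degree.
\item \emph{Lifting} for right-linear systems and linear terms \cite[Thm.~2]{ALEK} is our Theorem~\ref{thm:lift}. The proof has two cases instead of four, and it includes the verification that narrowing preserves linearity.
\item \emph{Weak completeness} for linear problems and confluent right-ground systems \cite[Cors.~4 and~5]{ALEK} is our Theorem~\ref{thm:ground}. It applies when the given instances are convertible, or provably equal over a totally ordered quantale. The original proof passes from rewriting to narrowing, then to basic narrowing, and then to the calculus. We go from rewriting to the calculus directly, because the constraints that arise have pairwise disjoint variables.
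\end{itemize}
In addition, Theorem~\ref{thm:balanced} extends Theorem~\ref{thm:ground} to balanced right-linear systems, as conjectured in the conclusion of \cite{ALEK}. The stronger statement formulated there as Conjecture~1 is false (Example~\ref{ex:conj}).

The underlying ideas come from the non-quantitative theory. Reading a narrowing derivation as a rewrite sequence under its answer substitution goes back to Hullot \cite{Hullot}, and postponing unification is standard for constrained basic narrowing \cite{NRS,BS}. Meseguer and Thati \cite{MT} used linear goals and right-linear rules to lift arbitrary rewrite sequences. That narrowing preserves linearity in this situation is known, and has been formally verified by Thiemann et al.\ \cite{THLW}. Theorem~\ref{thm:balanced} adapts an idea of Middeldorp and Hamoen \cite{MH} for right-linear systems, namely to perform non-basic steps earlier.

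\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rewriting} relates graded equality to rewriting. Soundness is proved in Section~\ref{sec:narrowing}, using only Lemma~\ref{lem:derivable}. Section~\ref{sec:complete} treats completeness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

The definitions in this and the next two sections are those of \cite{ALEK}. We fix a Lawverean quantale $(\Omega,\precsim,\otimes,\kappa)$ and use only the following of its properties: $(\Omega,\precsim)$ is a lattice with greatest element $\kappa$, and $(\Omega,\otimes,\kappa)$ is a commutative monoid with monotone multiplication. In particular, omitting factors from a product yields a degree at least as large.

Each $n$-ary symbol $f$ of the signature $\cF$ has a \emph{modal arity} $(\phi_1,\dots,\phi_n)$ consisting of quantale endomorphisms. We use only that these maps are monotone and preserve $\otimes$ and $\kappa$. They are ordered and multiplied pointwise, and $\one$ is the identity map.

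\begin{notation}
We write $\cV(t)$ for the set of variables of a term $t$, $\OF(t)$ for its set of non-variable positions, and $\lambda$ for the root position. For terms or substitutions, $a\leqq b$ means that $b$ is an instance of $a$. A most general unifier (mgu) $\mu$ satisfies $\mu\leqq\theta$ for every unifier $\theta$. A term is \emph{linear} if no variable occurs in it twice.
\end{notation}

\begin{definition}[Grades]
The grade of a position is given by $\partial_\lambda(t)=\one$ and $\partial_{i.p}(f(t_1,\dots,t_n))=\phi_i\circ\partial_p(t_i)$, where $f$ has modal arity $(\phi_1,\dots,\phi_n)$. The grade of a variable is $\partial_x(t)=\bigotimes_{p\,:\,t|_p=x}\partial_p(t)$.
\end{definition}

The grade $\partial_p(t)$ depends only on the symbols strictly above $p$. Hence it does not change when $t$ is instantiated or when $t|_p$ is replaced.

\section{Graded Equalities and Rewriting Rules}
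\label{sec:rewriting}

\begin{definition}[Graded rewriting]
A \emph{graded rewrite system} $R$ is a set of rules $\zeta\Vdash l\mapsto r$, where $\zeta\in\Omega$, the term $l$ is not a variable, and $\cV(r)\subseteq\cV(l)$. Such a rule gives the steps
\[ u[l\theta]_p\to_{\gamma}u[r\theta]_p,\qquad \gamma=\partial_p(u)(\zeta). \]
The degree of a sequence of steps is the product of their degrees. This defines $\to^*_\varepsilon$ and, if steps may also be taken backwards, $\leftrightarrow^*_\varepsilon$. We write $t\downarrow_\varepsilon s$ if $t\to^*_\alpha w$ and $s\to^*_\beta w$ for some $w,\alpha,\beta$ with $\alpha\otimes\beta=\varepsilon$.

The system is \emph{confluent} if $u\to^*_\alpha t$ and $u\to^*_\beta s$ imply $t\downarrow_\gamma s$ for some $\gamma\succsim\alpha\otimes\beta$. It is \emph{right-linear} (\emph{right-ground}) if every right-hand side is linear (ground). It is \emph{balanced} if $\partial_x(l)=\partial_x(r)$ for all rules and all variables $x$.
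\end{definition}

\begin{definition}[Graded equality]
The judgments $\varepsilon\Vdash t=_R s$ are generated by the following rules, where $f$ has modal arity $(\phi_1,\dots,\phi_n)$ and $m\geqslant1$.
\begin{gather*}
\rl{(Ax)}\ \frac{\varepsilon\Vdash l\mapsto r\ \text{ in }R}{\varepsilon\Vdash l=_R r}\qquad
\rl{(Refl)}\ \frac{}{\kappa\Vdash t=_R t}\qquad
\rl{(Sym)}\ \frac{\varepsilon\Vdash t=_R s}{\varepsilon\Vdash s=_R t}\\[1ex]
\rl{(Trans)}\ \frac{\varepsilon\Vdash t=_R u\quad\delta\Vdash u=_R s}{\varepsilon\otimes\delta\Vdash t=_R s}\qquad
\rl{(Subst)}\ \frac{\varepsilon\Vdash t=_R s}{\varepsilon\Vdash t\theta=_R s\theta}\\[1ex]
\rl{(Ampl)}\ \frac{\varepsilon_i\Vdash t_i=_R s_i\quad(1\leqslant i\leqslant n)}{\bigotimes_i\phi_i(\varepsilon_i)\Vdash f(t_1,\dots,t_n)=_R f(s_1,\dots,s_n)}\\[1ex]
\rl{(Ord)}\ \frac{\varepsilon\Vdash t=_R s\quad\delta\precsim\varepsilon}{\delta\Vdash t=_R s}\qquad
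\rl{(Join)}\ \frac{\varepsilon_i\Vdash t=_R s\quad(1\leqslant i\leqslant m)}{\varepsilon_1\vee\dots\vee\varepsilon_m\Vdash t=_R s}
\end{gather*}
An \emph{$(R,\varepsilon)$-unifier} of $t$ and $s$ is a substitution $\sigma$ with $\varepsilon\Vdash t\sigma=_R s\sigma$.
\end{definition}

Problems are written with two symbols outside $\cF$: a constant \true\ and a binary symbol $=^?$ of modal arity $(\one,\one)$. No rule of $R$ applies at the root of $t=^?s$, so
\begin{equation}\label{eq:join}
t\downarrow_\varepsilon s\quad\text{iff}\quad (t=^?s)\to^*_\varepsilon(w=^?w)\ \text{ for some } w.
\end{equation}

\begin{lemma}\label{lem:derivable}
If $t\leftrightarrow^*_\varepsilon s$, and in particular if $t\downarrow_\varepsilon s$, then $\varepsilon\Vdash t=_R s$ is derivable without \rl{(Join)}.
\end{lemma}
\begin{proof}
For a step $u[l\theta]_p\to u[r\theta]_p$ by the rule $\zeta\Vdash l\mapsto r$, \rl{(Ax)} and \rl{(Subst)} give $\zeta\Vdash l\theta=_R r\theta$. Apply \rl{(Ampl)} at each symbol from $p$ up to the root, with \rl{(Refl)} for the other arguments. Since every $\phi_i$ fixes $\kappa$, the resulting degree is $\partial_p(u)(\zeta)$. The steps are chained by \rl{(Refl)}, \rl{(Sym)}, and \rl{(Trans)}.\qed
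\end{proof}

The converse direction is needed only for completeness.

\begin{lemma}\label{lem:joinable}
Let $R$ be confluent and $\varepsilon\Vdash t=_R s$. If $\precsim$ is total, or if the derivation avoids \rl{(Join)}, then $t\downarrow_\gamma s$ for some $\gamma\succsim\varepsilon$.
\end{lemma}
\begin{proof}
We use induction on the derivation. The rules \rl{(Ax)}, \rl{(Refl)}, \rl{(Sym)}, and \rl{(Ord)} are immediate. For \rl{(Subst)}, instantiate the joining sequences. For \rl{(Ampl)}, join the arguments one after another: degrees $\gamma_i\succsim\varepsilon_i$ give the degree $\bigotimes_i\phi_i(\gamma_i)\succsim\bigotimes_i\phi_i(\varepsilon_i)$. For \rl{(Join)} in a total order, the conclusion is one of the premises. For \rl{(Trans)}, we have
\[ t\to^*_\alpha v,\qquad u\to^*_\beta v,\qquad u\to^*_{\beta'}v',\qquad s\to^*_{\alpha'}v' \]
with $\alpha\otimes\beta\succsim\varepsilon$ and $\alpha'\otimes\beta'\succsim\delta$. Confluence joins $v$ and $v'$ with a degree $\eta\succsim\beta\otimes\beta'$. So $t$ and $s$ are joinable with degree $\alpha\otimes\eta\otimes\alpha'\succsim\varepsilon\otimes\delta$.\qed
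\end{proof}

\section{Graded Quantitative Narrowing}
\label{sec:narrowing}

\begin{definition}[Narrowing]
Let $p\in\OF(t)$, let $\zeta\Vdash l\mapsto r$ be a variant of a rule sharing no variable with $t$, and let $\mu$ be an mgu of $l$ and $t|_p$. Then $t\leadsto_{\mu,\gamma}t[r]_p\mu$, where $\gamma=\partial_p(t)(\zeta)$. Along a derivation, substitutions are composed and degrees are multiplied.

A derivation from $t$ is \emph{basic} if every step takes place in the current set $B$ of basic positions. Initially $B=\OF(t)$, and a step at $p$ with right-hand side $r$ replaces $B$ by
\[ B[r]_p=\{q\in B\mid p\text{ is not a prefix of }q\}\cup\{p.q\mid q\in\OF(r)\}. \]
\end{definition}

\subsection{The Rules of \narrow}

A configuration $e;C;\sigma;\delta$ consists of a term, a set of syntactic equations, a substitution, and a degree. The calculus has four rules:
\begin{align*}
\rl{LP:}\quad & e;C;\sigma;\delta\ \Longrightarrow_\gamma\ e[r]_p;\ C\cup\{l\sigma=e|_p\sigma\};\ \sigma;\ \delta\otimes\gamma\\
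\rl{SU:}\quad & e;C;\sigma;\delta\ \Longrightarrow_\kappa\ e;\ \emptyset;\ \sigma\rho;\ \delta\\
\rl{Con:}\quad & e;C;\sigma;\delta\ \Longrightarrow_\kappa\ \true;\ C\cup\{e\sigma\};\ \sigma;\ \delta\\
\rl{Cla:}\quad & e;C;\sigma;\delta\ \Longrightarrow_\kappa\ \mathbf{F}
\end{align*}
In \rl{LP}, $p\in\OF(e)$, the rule $\zeta\Vdash l\mapsto r$ is a fresh variant of a rule of $R$, and $\gamma=\partial_p(e)(\zeta)$. In \rl{SU}, $C$ is nonempty and $\rho$ is an mgu of $C$. In \rl{Con}, the term $e\sigma$ is read as an equation. Both \rl{LP} and \rl{Con} require $e\neq\true$. The rule \rl{Cla} applies when $C$ has no unifier, and it ends the derivation in failure. The degree of a derivation is the product of the degrees of its steps.

\subsection{Soundness of \narrow}

\begin{theorem}[Soundness]\label{thm:sound}
If $t=^?s;C;\sigma;\delta\Longrightarrow^+_\varepsilon\true;\emptyset;\sigma';\delta'$, then $t\sigma'\downarrow_\varepsilon s\sigma'$, and hence $\varepsilon\Vdash t\sigma'=_R s\sigma'$.
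\end{theorem}
\begin{proof}
Each \rl{LP} or \rl{Con} step records an equation $a\vartheta=b\vartheta$, where $\vartheta$ is the current substitution. The equation and $\vartheta$ both stay in place until the next \rl{SU} step, which exists because the final constraint set is empty. That step replaces $\vartheta$ by $\vartheta\rho$ with $a\vartheta\rho=b\vartheta\rho$. Since $\sigma'$ is an instance of $\vartheta\rho$, we get $a\sigma'=b\sigma'$.

Now apply $\sigma'$ to the first component of every configuration. For an \rl{LP} step we have just seen that $l\sigma'=e|_p\sigma'$, so it becomes a rewrite step $e\sigma'\to e[r]_p\sigma'$ of the same degree. An \rl{SU} step changes nothing. Rewriting preserves the root $=^?$, so \true\ is reached by applying \rl{Con} to some $t'=^?s'$, and again we have seen that $t'\sigma'=s'\sigma'$. No \rl{LP} step can follow. Thus $(t\sigma'=^?s\sigma')\to^*_\varepsilon(t'\sigma'=^?t'\sigma')$, and we conclude by \eqref{eq:join} and Lemma~\ref{lem:derivable}.\qed
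\end{proof}

\begin{remark}
The proof uses neither the freshness of variants nor any property of $\sigma$. Of the substitution $\rho$ in \rl{SU}, it uses only that it is a unifier.
\end{remark}

\section{Completeness of \narrow}
\label{sec:complete}

Each variable of a linear term can be matched independently of the others. This gives the following criterion.
\begin{quote}
(L)\quad If $t$ is linear, then $t\leqq u$ iff $u$ has the same symbol as $t$ at every position in $\OF(t)$. In particular, rewriting an instance of $t$ at a position outside $\OF(t)$ yields an instance of $t$.
\end{quote}
We begin with ordinary narrowing. The later theorems do not depend on this one.

\begin{theorem}[Lifting]\label{thm:lift}
Let $R$ be right-linear, let $t$ be linear, and let $t\tau\to^*_\varepsilon s$. Then $t\leadsto^*_{\sigma,\delta}s'$ for some $\sigma$, some $\delta\succsim\varepsilon$, and some $s'\leqq s$.
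\end{theorem}
\begin{proof}
We show that if $t$ is linear and $t\leqq u\to_\gamma v$, then there is a linear $t'\leqq v$ that either equals $t$ or arises from $t$ by a narrowing step of degree $\gamma$. Iterating this proves the theorem, since skipped steps only omit factors from $\varepsilon$.

Let the step take place at $p$ with the rule $\zeta\Vdash l\mapsto r$, renamed apart from $t$. If $p\notin\OF(t)$, take $t'=t$ by (L). Otherwise a single substitution $\theta$ satisfies $l\theta=t|_p\theta$ and $v=t[r]_p\theta$. So $l$ and $t|_p$ have an mgu $\mu$, and $t\leadsto_{\mu,\gamma}t':=t[r]_p\mu\leqq v$.

It remains to see that $t'$ is linear. Define $\nu$ on $\cV(t[l]_p)$ by replacing all variable occurrences in the terms $x\mu$ by pairwise distinct new variables. Then $l\nu$ has the same function symbols as $l\mu=t|_p\mu$, so it is an instance of $t|_p$ by (L). As $\cV(t|_p)$ and $\cV(t[l]_p)$ are disjoint, $\nu$ extends to a unifier of $l$ and $t|_p$. Hence $t'\leqq t[r]_p\nu$. Since $t[r]_p$ is linear, $t[r]_p\nu$ is a linear term that differs from $t'$ only in its variables. A variable repeated in $t'$ would give a repeated variable in this instance, so $t'$ is linear.\qed
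\end{proof}

\begin{theorem}[Weak completeness]\label{thm:ground}
Let $R$ be confluent and right-ground, and let $t=^?s$ be linear. Suppose that $t\tau\leftrightarrow^*_\varepsilon s\tau$, or that $\precsim$ is total and $\varepsilon\Vdash t\tau=_R s\tau$. Then
\[ t=^?s;\emptyset;\Id;\kappa\ \Longrightarrow^*\ \true;\emptyset;\sigma;\delta \]
for some $\sigma$ and some $\delta\succsim\varepsilon$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:derivable} and~\ref{lem:joinable} and \eqref{eq:join} give a rewrite sequence
\begin{equation}\label{eq:seq}
(t=^?s)\tau\to^*_\eta(w=^?w),\qquad\eta\succsim\varepsilon.
\end{equation}
We follow it with \rl{LP} steps, maintaining a configuration $e;C;\Id;\delta$ such that $e$ is linear, the current term $u$ of \eqref{eq:seq} is an instance of $e$, and $C$ is unifiable and shares no variable with $e$.

Consider a step $u\to v$ at $p$. If $p\notin\OF(e)$, do nothing; then $e\leqq v$ by (L). Otherwise apply \rl{LP} at $p$ with a fresh variant $\zeta\Vdash l\mapsto r$ of the same rule. This step has the same degree, and $e[r]_p$ is linear and has $v$ as an instance. The new equation $l=e|_p$ is unifiable, because its sides have disjoint variables and the common instance $u|_p$. It shares no variable with $C$, so the enlarged set is unifiable. It shares none with $e[r]_p$ either, because $e$ is linear and $r$ is ground.

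At the end $e\leqq(w=^?w)$, so the equation $e$ is unifiable, and therefore so is $C\cup\{e\}$. Finish with \rl{Con} and \rl{SU}. The degree $\delta$ is $\eta$ with the skipped factors omitted, so $\delta\succsim\varepsilon$.\qed
\end{proof}

This completes the new proofs of the results of \cite{ALEK}. We turn to the conjectured extension. When right-hand sides contain variables, a step outside $\OF(e)$ may destroy a constraint and so cannot simply be skipped. We perform it earlier instead.

\begin{theorem}\label{thm:balanced}
Theorem~\ref{thm:ground} remains true if, instead of being right-ground, $R$ is right-linear and every rule $\zeta\Vdash l\mapsto r$ satisfies
\begin{equation}\label{eq:bal}
\partial_x(l)\succsim\partial_x(r)\quad\text{for all }x\in\cV(r).
\end{equation}
In particular, it holds for confluent, balanced, right-linear systems.
\end{theorem}
\begin{proof}
Call a pair $(u,B)$ \emph{$\delta$-reachable} if \rl{LP} steps lead from $t=^?s;\emptyset;\Id;\kappa$ to some $e;C;\Id;\delta'$ such that $\delta'\succsim\delta$, $\OF(e)=B$, and $e\theta=u$ for some unifier $\theta$ of $C$. Such an $e$ is linear, because right-hand sides are linear and variants are fresh. We claim that every $\delta$-reachable pair $(u,B)$ has two properties.
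\begin{enumerate}
\item[(a)] If $u\to_\gamma v$ at a position $p\in B$ by a rule with right-hand side $r$, then $(v,B[r]_p)$ is $(\delta\otimes\gamma)$-reachable.
\item[(b)] If $v$ arises from $u$ by steps at pairwise parallel positions outside $B$, of total degree $\gamma$, then $(v,B)$ is $(\delta\otimes\gamma)$-reachable.
\end{enumerate}
These suffice. The pair $((t=^?s)\tau,\OF(t=^?s))$ is $\kappa$-reachable, so by following \eqref{eq:seq} we find an $\eta$-reachable pair $(w=^?w,B)$. The corresponding $\theta$ unifies $C\cup\{e\}$, and \rl{Con} and \rl{SU} finish the derivation.

For (a), apply \rl{LP} at $p$, and let $\theta$ act on the fresh variables as the matching substitution of the rewrite step.

We prove (b) by induction on the number of \rl{LP} steps that witness reachability. If there are none, then $v$ is an instance of $t=^?s$ by (L), and the empty derivation is a witness again. Otherwise, let the last step be
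\[ e;C;\Id;\delta_0\ \Longrightarrow_\alpha\ e[r]_p;\ C\cup\{l=e|_p\};\ \Id;\ \delta_0\otimes\alpha . \]
Then $B=\OF(e[r]_p)$, $\delta_0\otimes\alpha\succsim\delta$, $u=e[r]_p\theta$, and $e\theta=e[l]_p\theta$. Put $X=\cV(e[r]_p)$. Since $e[r]_p$ is linear, $v=e[r]_p\theta'$, where for $x\in X$ the term $x\theta'$ arises from $x\theta$ by parallel steps of some total degree $\gamma_x$, and $\theta'$ agrees with $\theta$ outside $X$. Performing these steps in every copy of $x\theta$ turns $e[l]_p\theta$ into $e[l]_p\theta'$ with degree
\[ \gamma'=\bigotimes_{x\in X}\partial_x(e[l]_p)(\gamma_x)\ \succsim\ \bigotimes_{x\in X}\partial_x(e[r]_p)(\gamma_x)=\gamma . \]
Indeed, for $x\in\cV(r)$ the two grades are $\partial_p(e)\circ\partial_x(l)$ and $\partial_p(e)\circ\partial_x(r)$, so \eqref{eq:bal} applies. For the other $x\in X$ the grades coincide.

The steps from $e\theta=e[l]_p\theta$ to $e[l]_p\theta'$ are at pairwise parallel positions. Each lies outside $\OF(e)$ or strictly below $p$, because $l$ is not a variable. The pair $(e\theta,\OF(e))$ is $\delta_0$-reachable with one \rl{LP} step fewer. So we can perform all steps outside $\OF(e)$ by the induction hypothesis, and then the remaining ones, one at a time, by (a). This shows that $(e[l]_p\theta',B')$ is $(\delta_0\otimes\gamma')$-reachable for a set $B'$ that differs from $\OF(e)$ only strictly below $p$. In particular, $p\in B'$ and $B'[r]_p=B$. Applying (a) to the step $e[l]_p\theta'\to_\alpha v$ now reaches $(v,B)$ with degree $\delta_0\otimes\gamma'\otimes\alpha\succsim\delta\otimes\gamma$.\qed
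\end{proof}

Conjecture~1 of \cite{ALEK} asks for more. For confluent, balanced, right-linear systems, it asserts that every narrowing derivation from a linear term can be replaced by a basic one with the same result, degree, and substitution. The substitution cannot be preserved.

\begin{example}\label{ex:conj}
Over the Boolean quantale, let $f$ have modal arity $(\one,\one)$ and let
\[ R=\{\kappa\Vdash f(x,x)\mapsto x,\ \ \kappa\Vdash a\mapsto b\}. \]
This system is right-linear, and it is balanced because $\otimes$ is idempotent. It is confluent because it terminates, has no critical pairs, and all its steps have degree $\kappa$. The derivation $f(y,a)\leadsto a\leadsto b$ binds $y$ to $a$. A basic derivation from $f(y,a)$ that starts at the root stops at $a$, as no basic position remains. The only other basic derivation to $b$ is $f(y,a)\leadsto f(y,b)\leadsto b$, which binds $y$ to $b$.
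\end{example}

\section{Conclusion}
\label{sec:conclusion}

Because the grade of a position is unaffected by instantiation, an \rl{LP} step and the corresponding rewrite step have the same degree. Passing from \rl{LP} steps to rewriting gives the soundness of \narrow\ for all systems. Passing in the other direction gives weak completeness for linear problems and confluent right-linear systems satisfying \eqref{eq:bal}, a class that contains both the right-ground and the balanced ones. As in \cite{ALEK}, this requires a total order when the hypothesis is provable equality rather than convertibility, and the computed unifier need not generalize the given one.

\begin{thebibliography}{11}

\bibitem{ALEK}
Ayala-Rinc\'on, M., de Lima, T.A., Ehling, G., Kutsia, T.: Graded quantitative narrowing. In: CICM 2025. arXiv:2507.19630 (2025). Statement numbers refer to the arXiv version

\bibitem{BS}
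Baader, F., Snyder, W.: Unification theory. In: Handbook of Automated Reasoning, vol.~I, chap.~8. Elsevier and MIT Press (2001)

\bibitem{EK}
Ehling, G., Kutsia, T.: Solving quantitative equations. In: IJCAR 2024. Springer (2024)

\bibitem{Fay}
Fay, M.: First-order unification in an equational theory. In: 4th Workshop on Automated Deduction, pp.~161--167 (1979)

\bibitem{GF}
Gavazzo, F., Di Florio, C.: Elements of quantitative rewriting. Proc. ACM Program. Lang. \textbf{7}(POPL) (2023)

\bibitem{Hullot}
Hullot, J.M.: Canonical forms and unification. In: CADE 1980. LNCS, vol.~87, pp.~318--334. Springer (1980)

\bibitem{MPP}
Mardare, R., Panangaden, P., Plotkin, G.: Quantitative algebraic reasoning. In: LICS 2016, pp.~700--709. ACM (2016)

\bibitem{MT}
Meseguer, J., Thati, P.: Symbolic reachability analysis using narrowing and its application to verification of cryptographic protocols. Higher-Order Symb. Comput. \textbf{20}, 123--160 (2007)

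\bibitem{MH}
Middeldorp, A., Hamoen, E.: Completeness results for basic narrowing. Appl. Algebra Eng. Commun. Comput. \textbf{5}, 213--253 (1994)

\bibitem{NRS}
Nutt, W., R\'ety, P., Smolka, G.: Basic narrowing revisited. J. Symb. Comput. \textbf{7}, 295--317 (1989)

\bibitem{THLW}
Thiemann, R., Hofbauer, D., Le Huitouze, U., Waldmann, J.: Termination restricted to right-forward closures. Archive of Formal Proofs (2026)

\end{thebibliography}

\end{document}
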